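# Necessary and Sufficient Acceptance Bounds for the Convergence of Noisy Pure Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised pure random search draws independent, identically distributed candidates and compares each with the incumbent by a fallible test. It is known to converge in probability if its acceptance probabilities obey bounds with *improving bias*. We determine exactly which sequences of nondecreasing bound functions guarantee convergence in probability, and which guarantee almost sure convergence. If the relevant conditions hold, the search converges for every measurable objective. If they fail, the rule attaining the bounds fails for every nonconstant Lipschitz objective on a uniformly sampled convex body. For such problems, with normal noise of constant variance, comparing fresh sample means of nondecreasing size $N_k$ converges almost surely if and only if $N_k\log\log k/(\log k)^2\to\infty$. Threshold rules and sequential tests are also treated.

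**Key words:** Almost sure convergence, Global optimisation, Noisy objective function, Pure random search, Sequential analysis

## 1. Introduction

We consider the problem

$$\text{minimise } g(x),\ \text{ subject to } x\in S, \tag{P}$$

where $S\subseteq\mathbb R^d$ and $g:S\to\mathbb R$ are measurable. Each evaluation returns $g(x)$ plus an independent error of mean zero.

Alexander, Bulger, Calvin, Romeijn and Sherriff [1] introduced generalised pure random search (GPRS) for this problem. Their main theorem gives convergence in probability when the acceptance probabilities are bounded by functions $a_k$ tending to the Heaviside function. It does not say which bounds are needed, or when individual sample paths converge.

Sufficient conditions for searches that compare fresh samples go back to Gurin [9] and Devroye [4]; see also Devroye and Krzyżak [5] and, for finite $S$, Homem-de-Mello [11]. Ghate and Smith [8] prove convergence in probability with adaptive acceptance probabilities. For the Metropolis rule, Hajek [10] gives an exact condition for convergence in probability on finite sets, while Bélisle [3] and Gerber and Bornn [7] give sufficient conditions for almost sure convergence on continuous domains.

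Recently Zhou and Jiang [13] proved almost sure convergence under sub-Gaussian noise, using about $k$ observations of the $k$th candidate and an acceptance threshold of order $\sqrt{\log k/k}$. Zhou and Spall [14] added rates. Their algorithm pools observations at the incumbent, so it lies outside GPRS. Their proof shows that the threshold eventually excludes every deterioration. We know of no earlier necessary and sufficient condition for general acceptance bounds.

Section 2 gives such conditions for both modes of convergence, with no regularity assumed in $k$. The condition for almost sure convergence allows deteriorations to continue for ever, and measures whether many small ones can accumulate into a large one.

Section 3 applies the conditions to implementable algorithms. Under normal noise of constant variance we find the critical growth of monotone sampling schedules and, for Lipschitz problems and sufficiently regular schedules, the exact exponent of the failure probability. In particular, Theorem 3.2 of [1], which asserts almost sure convergence whenever the sample sizes diverge, needs an additional growth condition.

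## 2. Algorithm

Fix a sampling distribution $\delta$ on $S$ and a measurable acceptance rule $A$ with values in $[0,1]$. The algorithm of [1] can be realised as follows, with all draws independent.

**Generalised pure random search (GPRS($A$))**

- *Step 0.* Draw $X_0\sim\delta$ and put $k=0$.
- *Step 1.* Draw $Z_k\sim\delta$, and draw $U_k$ uniformly from $(0,1)$.
- *Step 2.* If $U_k\le A(k,X_k,g(X_k),Z_k,g(Z_k))$, put $X_{k+1}=Z_k$. If not, put $X_{k+1}=X_k$.
- *Step 3.* Replace $k$ by $k+1$ and repeat from Step 1.

Write $Y_k=g(X_k)$, $V_k=g(Z_k)$ and $p(y)=\mathsf P[V_0\le y]$. Let $y_*=\inf\{y:p(y)>0\}$, which may be $-\infty$. *Convergence* will mean $Y_k\to y_*$.

A *bound sequence* is any sequence of nondecreasing functions $a_k:\mathbb R\to[0,1]$. We say that $A$ is *controlled* by it if the following hold.

- **(A1)** $A(k,x,g(x),z,g(z))\le a_k(g(x)-g(z))$ whenever $g(x)<g(z)$.
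- **(A2)** For each $s>0$ there are $\gamma\in(0,1]$ and $k_0$ such that $A(k,x,g(x),z,g(z))\ge\gamma a_k(s)$ whenever $k\ge k_0$ and $g(x)-g(z)\ge s$.

The improving bias property of [1] implies (A1) and (A2). It also requires $a_k(-h)\to0$ and $a_k(h)\to1$ for all $h>0$, which we do not assume. The controlled rule $A=a_k(g(x)-g(z))$ is called the *boundary rule*.

A problem is *regular* if $S$ is compact and convex with nonempty interior, $g$ is Lipschitz and nonconstant, and $\delta$ dominates a positive multiple of Lebesgue measure on $S$. Then $y_*=\min g$, and we write $y^*=\max g$.

Intervals of times are intervals of nonnegative integers. For such an interval $I$ and real $t$, put
$$T_t(I)=\sum_{j\in I}a_j(t).$$
Throughout, $K=\{k_1<\dots<k_m\}$ is a finite nonempty set of times, $m=|K|$, and $\langle K\rangle=[k_1,k_m]$ is its span. For $h>0$ define
$$w_h(K)=\sup\Big\{\prod_{i=1}^m a_{k_i}(-t_i):\ t_i>0,\ \sum_i t_i\ge h\Big\}.$$
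Requiring $\sum t_i=h$ gives the same supremum. Each of the following conditions is understood to hold *for every* $h>0$.

- **(C0)** $\sum_k a_k(h)=\infty$.
- **(C1)** $T_{-h}(I_n)\to0$ for all intervals $I_n$ with $\min I_n\to\infty$ and $T_h(I_n)\le1$.
- **(C2)** $\displaystyle L(h):=\sum_K\frac{w_h(K)}{m!}\,e^{-T_h\langle K\rangle}<\infty$.

A term of $L(h)$ describes a climb of height $h$ made at the times in $K$. The candidates must arrive in increasing order, each must be accepted, and no large improvement may intervene. Note that $L$ is nonincreasing in $h$.

**THEOREM 2.1.** *Let $\{a_k\}$ be any bound sequence.*

*(i) The following are equivalent:*

- *(a) on every problem, every controlled rule converges in probability;*
- *(b) on at least one regular problem, the boundary rule converges in probability;*
- *(c) conditions (C0) and (C1) hold.*

*(ii) The same equivalence holds with "almost surely" in place of "in probability" and (C2) in place of (C1). Moreover, if (C2) fails, then on every regular problem the boundary rule has $\limsup Y_k>y_*$ with probability one.*

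We first prove three lemmas. The argument borrows several standard devices: Doeblin-type regeneration, the choice of a minimal partial sum as in the cycle lemma, and the second-moment form of the Borel–Cantelli lemma.

**LEMMA 2.2.** *Let $A$ be controlled, let $p(y)>0$ and $s,h>0$. Take $\gamma,k_0$ from (A2) and put $c=\gamma p(y)$. For $k_0\le l<n$,*
$$\mathsf P[Y_n>y+s+h]\le e^{-cT_s[l,n)}+\sum_{K\subseteq[l,n)}\frac{w_h(K)}{m!}e^{-cT_s[k_1,n)}.\tag{1}$$
*If $\sum_k a_k(s)=\infty$ and $\sum_K w_h(K)e^{-cT_s\langle K\rangle}/m!<\infty$, then $\limsup Y_n\le y+s+h$ almost surely.*

*Proof.* Put $v_0=y+s$. Call $j\ge k_0$ a *reset* if $V_j\le y$ and $U_j\le\gamma a_j(s)$. Resets occur independently, with probabilities $ca_j(s)$. A reset forces $Y_{j+1}\le v_0$: if $Y_j>v_0$ the candidate is accepted by (A2), and otherwise both available values are at most $v_0$.

Writing $v_i=V_{k_i}$, call $K$ a *ladder* if
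$$v_0<v_1<\dots<v_m,\qquad v_m>v_0+h,\qquad U_{k_i}\le a_{k_i}(v_{i-1}-v_i)\quad(1\le i\le m).$$
By exchangeability, the first requirement has probability at most $(1-p(y))^m/m!$. Given values satisfying the first two, the third has probability at most $w_h(K)$. Since $1-p(y)\le1-ca_j(s)$, independence gives, for every finite interval $J$ with $K\subseteq J\subseteq[k_0,\infty)$,
$$\mathsf P[K\text{ is a ladder and }J\text{ contains no reset}]\le\frac{w_h(K)}{m!}e^{-cT_s(J)}.\tag{2}$$

Suppose that $Y_n>v_0+h$ and that $[l,n)$ contains a reset. Let $r$ be the last time before $n$ with $Y_r\le v_0$. Then $r>l$, and $[r,n)$ contains no reset. Consider
$$K=\{j\in[r,n):Y_{j+1}>\max(v_0,Y_r,\dots,Y_j)\}.$$
Here $k_1=r$ and $v_m\ge Y_n$. At time $k_i$ the candidate is accepted and $Y_{k_i}\le v_{i-1}<v_i$. By (A1), $K$ is a ladder. Now (1) follows from (2), the first term bounding the probability of no reset.

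Under the last two hypotheses, the Borel–Cantelli lemmas show that almost surely there are infinitely many resets, but only finitely many ladders in $[k_0,\infty)$ whose span contains no reset. If $Y_n>v_0+h$ infinitely often, the construction above would give such ladders with arbitrarily large $k_1$. $\square$

The next lemma removes the constants that depend on the problem. For $\lambda,c>0$ put
$$L(h;\lambda,c)=\sum_K\frac{\lambda^m}{m!}w_h(K)e^{-cT_h\langle K\rangle}.$$

**LEMMA 2.3.** *Let $c,c',h>0$, $\rho=\lceil2c'/c\rceil$ and $h'=h/(\rho+1)$. If $L(h';\lambda',c')<\infty$ for some $\lambda'>0$, then $L(h;\lambda,c)<\infty$ for every $\lambda>0$.*

*Proof.* Fix $K$ and let $T=T_h\langle K\rangle$. Group the $k_i$ according to which of $\rho$ equal subintervals of $[0,T]$ contains $T_h[k_1,k_i)$, using one group if $T=0$. Make a further cut after the $\lceil m/2\rceil$th element. This divides $K$ into at most $\rho+1$ blocks $B$ of consecutive elements, each satisfying
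$$m\ge2|B|-1,\qquad T_{h'}\langle B\rangle\le T_h\langle B\rangle\le T/\rho+1.$$
If $\sum t_i\ge h$, the $t_i$ in some block total at least $h'$. Also $a_j(-t)\le a_j(h)$ for $t>0$, and $cT/2\ge c'T/\rho$. Therefore
$$w_h(K)e^{-cT}\le e^{c'}\sum_B w_{h'}(B)e^{-c'T_{h'}\langle B\rangle}\Big(e^{-cT/2}\prod_{j\in K\setminus B}a_j(h)\Big).\tag{3}$$

Comparison with $\int_0^\infty e^{-cu/2}\,du$ gives, for every $i$,
$$\sum_{j>i}a_j(h)e^{-cT_h(i,j]/2}\le\frac2c,\qquad\sum_{j<i}a_j(h)e^{-cT_h[j,i)/2}\le\frac2c.$$
Fix $B$ with $b$ elements, and sum the bracket in (3) over all $m$-element sets $K$ having $B$ as a consecutive block. There are at most $m$ positions for $B$ within $K$. For each position, summing over the other elements from the outside inwards gives at most $(2/c)^{m-b}$. With $\Lambda=\lambda\max(1,2/c)$, we obtain
$$L(h;\lambda,c)\le e^{c'}\sum_Bw_{h'}(B)e^{-c'T_{h'}\langle B\rangle}\sum_{m\ge2b-1}\frac{\Lambda^m}{(m-1)!}.$$
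The inner sum is at most $e^\Lambda\Lambda^{2b-1}/(2b-2)!$. This is at most a constant times $(\lambda')^b/b!$, because $b!/(2b-2)!$ decays faster than any exponential. $\square$

The third lemma constructs climbs with the probability that (C2) assigns to them.

**LEMMA 2.4.** *Consider the boundary rule on a regular problem with $y_*=0$. Let $0<h<y^*$ and $0<\theta<1$. Call $j$ **marked** if $V_j\le h$ and $U_j\le a_j(h)$. There is $\lambda>0$ such that each $K$ has an event $F_K$, determined by $(V_j,U_j)_{j\in K}$, with the following properties:*

- *$\mathsf P(F_K)\ge\lambda^mw_h(K)/m!$;*
- *on $F_K$, every element of $K$ is marked;*
- *on $F_K$, if no candidate is accepted at a time in $\langle K\rangle\setminus K$, then $Y_{k_m+1}>(1-\theta)h$.*

*Proof.* We first find $\kappa>0$ such that
$$\mathsf P[u<V_0\le v]\ge\kappa(v-u)v^{d-1}\qquad(0\le u<v\le h).\tag{4}$$
Let $S_u=\{g\le u\}$ and $\psi(u)=(\operatorname{vol}S_u/\operatorname{vol}S)^{1/d}$. Let $D\ge y^*$ be the Lipschitz constant of $g$ times the diameter of $S$. For $\eta=(v-u)/D$ we have $(1-\eta)S_u+\eta S\subseteq S_v$.

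The Brunn–Minkowski inequality [6] states that $\operatorname{vol}(E+F)^{1/d}\ge\operatorname{vol}(E)^{1/d}+\operatorname{vol}(F)^{1/d}$ for nonempty compact sets. It gives $\psi(v)\ge(1-\eta)\psi(u)+\eta$. Hence $\psi(v)-\psi(u)\ge\kappa_0(v-u)$, where $\kappa_0=(1-\psi(h))/D>0$. In particular $\psi(v)\ge\kappa_0v$. Thus $\psi(v)^d-\psi(u)^d\ge\kappa_0^d(v-u)v^{d-1}$, and (4) follows from the assumption on $\delta$.

Choose $t_i>0$ with sum $h$ and $\prod a_{k_i}(-t_i)\ge w_h(K)/2$. Put $\epsilon=\theta h/(2m)$, and let $r\in\{0,\dots,m\}$ minimise $\sum_{i\le r}(t_i-2\epsilon)$. The full sum is $(1-\theta)h>0$, so $r<m$. By minimality, the sums $s_l=t_{r+1}+\dots+t_{r+l}$ satisfy
$$s_l\ge2l\epsilon\quad(1\le l\le m-r),\qquad s_{m-r}\ge(1-\theta)h+2(m-r)\epsilon.$$
Define real intervals
$$J_i=[0,h]\quad(i\le r),\qquad J_{r+l}=(s_l-l\epsilon,\ s_l-(l-1)\epsilon]\subseteq(l\epsilon,h].$$
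Let $F_K$ be the event that $V_{k_i}\in J_i$ and $U_{k_i}\le a_{k_i}(-t_i)$ for all $i$. On $F_K$ every $k_i$ is marked.

On this event $V_{k_{r+1}}\le t_{r+1}$, so that candidate is accepted whatever the incumbent. For $i>r+1$ we have $V_{k_i}-V_{k_{i-1}}\le t_i$. If no other acceptance intervenes, these candidates are therefore accepted in turn. The last has value above $(1-\theta)h$.

By (4), $\mathsf P[V_0\in J_{r+l}]\ge q_l:=\kappa\epsilon(l\epsilon)^{d-1}$. Applying (4) to $((l-1)\epsilon,l\epsilon]$ also shows that $q_l\le1$ for all $l\le m$. Using $m!\ge(m/e)^m$,
$$\mathsf P(F_K)\ge\frac{w_h(K)}2\,p(h)^m\prod_{l=1}^mq_l\ge\frac{w_h(K)}{2\,m!}\Big(p(h)\,\kappa\Big(\frac{\theta h}{2e}\Big)^d\Big)^m.$$
This has the required form. $\square$

*Proof of Theorem 2.1.* In both parts, (a) implies (b) trivially.

*Sufficiency in (i).* Fix $y>y_*$, $h>0$ and $M\ge1$. For large $n$, let $l$ be the largest time with $T_h[l,n)\ge M$. By (C0), $l\to\infty$ with $n$. Also $T_h[l,n)\le M+1$.

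For fixed $m$, cut $[l,n)$ greedily into intervals on which $T_{h/m}\le1$. Any two adjacent pieces have total mass above one, so there are at most $2M+3$ pieces. By (C1), $T_{-h/m}[l,n)\to0$. This quantity is always at most $M+1$.

In the definition of $w_h(K)$, some $t_i$ is at least $h/m$. Hence
$$w_h(K)\le\sum_{j\in K}a_j(-h/m)\prod_{i\in K\setminus\{j\}}a_i(h).$$
Inequality (1) with $s=h$ now gives
$$\mathsf P[Y_n>y+2h]\le e^{-cM}+\sum_{m\ge1}\frac{(M+1)^{m-1}}{m!}\,T_{-h/m}[l,n).$$
The series tends to zero by dominated convergence. Since $M$, $h$ and $y$ are arbitrary, $Y_n\to y_*$ in probability.

*Sufficiency in (ii).* By (C2) and Lemma 2.3, $L(h;1,c)<\infty$ for all $h,c>0$. Lemma 2.2 with $s=h$ gives $\limsup Y_n\le y+2h$ almost surely. Let $y\downarrow y_*$ and $h\downarrow0$ along sequences, and note that almost surely $Y_n\ge y_*$ for all $n$.

For the converses, take the boundary rule on any regular problem, normalised so that $y_*=0$.

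*Necessity of (C0) and (C1).* If either condition fails at some $h$, it fails at every smaller $h$. So assume $h<y^*$. Put $J=(h/2,h]$ and $q=\mathsf P[V_0\in J]$, which is positive by (4).

Call $j$ *neutral* if $V_j\in J$ or $U_j>a_j(h)$. If $Y_j\in J$ and $j$ is neutral, then $Y_{j+1}\in J$. Times are neutral independently, with probabilities
$$1-(1-q)a_j(h)\ge q^{a_j(h)}.$$
If $\sum a_j(h)<\infty$, then with positive probability $Y_0\in J$ and every time is neutral. Convergence in probability therefore fails.

If (C1) fails, there are $\eta>0$ and arbitrarily late finite intervals $I$ with $T_h(I)\le1$ and $T_{-h}(I)\ge\eta$. Call $j$ *forcing* if $V_j\in J$ and $U_j\le a_j(-h)$. Such a time is neutral, and it gives $Y_{j+1}\in J$ whatever the incumbent. All times in $I$ are neutral with probability at least $q$. Given this, they are forcing independently with probabilities at least $qa_j(-h)$. Thus
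$$\mathsf P[Y_{1+\max I}\in J]\ge q(1-e^{-q\eta}),$$
and again convergence in probability fails.

*Necessity of (C2).* Suppose $L(h_0)=\infty$. Put
$$c'=-\log(1-p(y^*/2))\in(0,\infty),\qquad h=\min\Big\{\frac{y^*}2,\ \frac{h_0}{\lceil2c'\rceil+1}\Big\}.$$
By Lemma 2.3 and the monotonicity of $L$, we have $L(h;\lambda',c')=\infty$ for every $\lambda'>0$.

Apply Lemma 2.4 with $\theta=1/2$. Let $E_K$ be the event that $F_K$ occurs and no time in $\langle K\rangle\setminus K$ is marked. A time $j$ is unmarked with probability $1-p(h)a_j(h)\ge e^{-c'a_j(h)}$. Consequently
$$W_n=\sum_{K\subseteq[0,n]}2^{-m}\mathbf 1_{E_K}\qquad\text{satisfies}\qquad\lim_n\mathsf EW_n\ge L(h;\lambda/2,c')=\infty.$$

Events $E_K$ with disjoint spans are independent. On $E_K$, the set $K$ is a run of consecutive terms in the sequence of marked times. Two such runs with overlapping spans share an element, and a run of length $m$ meets at most $2m'$ runs of length $m'\ge m$. Hence
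$$\operatorname{Var}W_n\le2\,\mathsf E\sum_{K\subseteq[0,n]}2^{-m}\mathbf 1_{E_K}\sum_{m'\ge m}2m'2^{-m'}\le8\,\mathsf EW_n.$$
Chebyshev's inequality and monotonicity give $W_n\to\infty$ almost surely. The runs with a given first element contribute at most one to $W_n$. So, almost surely, $E_K$ occurs for sets with arbitrarily large $k_1$.

Finally, on $E_K$ we have $Y_j>h/2$ for some $j\in[k_1,k_m+1]$. Otherwise, any acceptance at $j\in\langle K\rangle$ would have $V_j\le h$ and $U_j\le a_j(Y_j-V_j)\le a_j(h)$. That time would be marked, and so would belong to $K$. Lemma 2.4 would then give $Y_{k_m+1}>h/2$, a contradiction. Thus $\limsup Y_j\ge h/2$ almost surely. $\square$

The conditions simplify when each fixed improvement is accepted with probability bounded away from zero, as under improving bias. Define
$$\varphi_k(h)=\sup_{m\ge1}\Big(\frac{a_k(-h/m)}m\Big)^m,$$
where $m$ runs over the integers.

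**COROLLARY 2.5.** *Suppose $\liminf_ka_k(h)>0$ for every $h>0$, so that (C0) holds.*

*(i) (C1) holds if and only if $a_k(-h)\to0$ for every $h>0$.*

*(ii) (C2) holds if $\sum_k\sup_{j\ge k}\varphi_j(h)<\infty$ for every $h>0$.*

*(iii) If $a_k(-t)$ is nonincreasing in $k$ for each $t>0$, then (C2) holds if and only if $\sum_k\varphi_k(h)<\infty$ for every $h>0$.*

*Proof.* For each $h$ there are $\beta>0$ and $C_0$ with $T_h(I)\ge\beta|I|-C_0$ for all $I$. The intervals in (C1) therefore have bounded length, and they include all singletons. This proves (i).

Summing over the gaps of $K$ shows that, for some $C$ and all $j$ and $m$,
$$\sum_{K\ni j,\ |K|=m}e^{-T_h\langle K\rangle}\le e^{C_0}m\beta^{1-m}\le C^m.$$
It follows that $L(h)<\infty$ whenever there are a constant $C_1$ and a summable nonnegative sequence $u_j$ with
$$w_h(K)\le C_1^m\,m^{m/2}\sum_{j\in K}u_j\quad\text{for all }K.\tag{5}$$

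For (ii), put $\eta=h/8$ and $u_k=\sup_{j\ge k}\varphi_j(\eta)\le1$. Fix $K$, write $u=u_{k_1}$, and let $\sum t_i=h$. For every integer $r\ge1$ we have $a_{k_i}(-\eta/r)\le ru^{1/r}$. If some $t_i\ge\eta$, then $\prod a_{k_i}(-t_i)\le u$.

Otherwise, consider the steps with $t_i\ge h/(2m)$, which total at least $h/2=4\eta$. For each of them, $r=\lceil\eta/t_i\rceil\le2\eta/t_i\le m$, and so $a_{k_i}(-t_i)\le mu^{t_i/(2\eta)}$. The whole product is at most $m^mu^2$. Being also at most one, it is at most $m^{m/2}u$. Thus (5) holds.

In (iii), sufficiency follows from (ii). For necessity, the set $K=[k-m+1,k]$ with $m\le k+1$ contributes at least $a_k(-h/m)^m/m!$ to $L(h;e,1)$. Hence
$$\sum_k\varphi_k(h)\le L(h;e,1)+\sum_k(k+2)^{-(k+2)},$$
which is finite by (C2) and Lemma 2.3. $\square$

*Remark.* Theorem 2.1 of [1] states that $\mathsf P[Y_k\le y]\to1$ whenever $p(y)>0$. Corollary 2.5(i) and Theorem 2.1 contain this for all $y>y_*$. At $y=y_*$ the statement can fail.

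Take $g(x)=\max(x,0)$, with $\delta$ uniform on $[-1,1]$, and let $\epsilon_k=(k+1)^{-1/2}$. Accept exactly the strict improvements, except that a candidate of value zero is refused when $Y_k<\epsilon_k$. This rule has improving bias with $a_k=\mathbf 1_{[\epsilon_k,\infty)}$. Since $\sum_k(1-\epsilon_k/2)^k<\infty$, for large $n$ the following event has positive probability: $0<Y_0<\epsilon_n$, and for every $k>n$ one of $V_0,\dots,V_{k-1}$ lies in $(0,\epsilon_k)$. On this event $0<Y_k<\epsilon_k$ for all $k$.

## 3. Implementing GPRS with Almost Sure Convergence

We now consider rules based on noisy evaluations. Under normal noise of constant variance each is a boundary rule, so both directions of Theorem 2.1 apply to the algorithm itself.

### 3.1. FIXED SCHEDULES OF SAMPLE SIZES AND THRESHOLDS

Let $N_k$ be positive integers and let $0\le\tau_k\to0$. Step 2 of GPRS is implemented as follows.

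**Sample-mean rule**

- *Step 2a.* Average $N_k$ fresh evaluations at $X_k$ and at $Z_k$, obtaining $M_X$ and $M_Z$.
- *Step 2b.* Accept $Z_k$ if $M_Z<M_X-\tau_k$.

The case $\tau_k=0$ is the ISSARS algorithm of [1]. For normal noise of variance $\sigma^2>0$, this is the boundary rule of
$$a_k(t)=\Phi\big((t-\tau_k)\sqrt{N_k/2}\,/\sigma\big),\tag{6}$$
where $\Phi$ is the standard normal distribution function.

Call the noise *sub-Gaussian* if, for some $\sigma>0$, the error $\xi$ at every point satisfies $\mathsf Ee^{u\xi}\le e^{\sigma^2u^2/2}$ for all real $u$. In that case, if $N_k\to\infty$, Chernoff's bound shows that the rule is controlled by
$$a_k(-t)=e^{-N_k(t+\tau_k)^2/(4\sigma^2)}\quad(t>0),\qquad a_k(t)=1\quad(t\ge0).\tag{7}$$
The decisive quantity is
$$R_k=N_k\tau_k+\sqrt{N_k\log N_k}.$$

**THEOREM 3.1.** *(i) If the noise is sub-Gaussian and $R_k/\log k\to\infty$, the sample-mean rule converges almost surely on every problem.*

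*(ii) Suppose the noise is normal with constant variance $\sigma^2>0$, $R_k$ is nondecreasing, and $R_k/\log k\not\to\infty$. Then $\limsup Y_k>y_*$ almost surely on every regular problem.*

*(iii) If the noise variances are uniformly bounded and $\sum1/N_k<\infty$, the rule converges almost surely on every problem.*

*Proof.* For fixed $\beta>0$, as $N\to\infty$,
$$\min_{m\ge1}\Big(m\log m+\frac{\beta N}m\Big)\sim\sqrt{2\beta N\log N}.\tag{8}$$
The choice $m=\lceil\sqrt{2\beta N/\log N}\rceil$ gives the upper bound. For $m\ge N^{1/2-\epsilon}$, the arithmetic–geometric mean inequality gives the lower bound $2\sqrt{(1/2-\epsilon)\beta N\log N}$. For smaller $m$ the second term exceeds $\beta N^{1/2+\epsilon}$.

(i) The hypothesis implies $N_k\to\infty$. For the bounds (7),
$$-\log\varphi_k(h)\ge\frac{hN_k\tau_k}{2\sigma^2}+\min_m\Big(m\log m+\frac{h^2N_k}{4\sigma^2m}\Big).$$
By (8), this is eventually at least a positive multiple of $R_k$. Hence $\varphi_k(h)\le k^{-2}$ for large $k$, and Corollary 2.5(ii) applies.

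(ii) Choose $C>0$ with $R_n\le R:=C\log n$ for infinitely many $n$. Choose $h>0$ with $(2+4/\sigma^2)hC\le1/2$. For such $n$, large enough, every $j\le n$ satisfies $N_j\tau_j\le R$ and $N_j\le R^2/\log R$.

Put $t_j=\max\{\tau_j,(\log R)/R\}$. Then $N_jt_j\le R$, and $t_j\le h$ for $n/3\le j\le n$. There is $c_0>0$ with $\Phi(-x)\ge c_0e^{-x^2}$ for $x\ge0$. So the bounds (6) satisfy
$$a_j(-t_j)\ge c_0e^{-2Rt_j/\sigma^2}.$$

From any starting time in $[n/3,2n/3]$, let $K$ be the shortest interval with $\sum_{j\in K}t_j\ge h$. Its length is $m\le hR/\log R+1$, so it ends before $n$, and $\sum_{j\in K}t_j\le2h$. For large $n$, its contribution to $L(h)$ is at least
$$\Big(\frac{c_0}{em}\Big)^me^{-4hR/\sigma^2}\ge e^{-(2+4/\sigma^2)hR}\ge n^{-1/2}.$$
There are at least $n/3-1$ such intervals. Hence $L(h)=\infty$, and Theorem 2.1(ii) applies.

(iii) Let $\sigma^2$ bound the variances. By Chebyshev's inequality, the rule is controlled by $a_k(-t)=\min\{1,2\sigma^2/(N_kt^2)\}$ for $t>0$ and $a_k(t)=1$ for $t\ge0$. Since some step is at least $h/m$,
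$$w_h(K)\le\frac{2\sigma^2m^2}{h^2}\sum_{j\in K}\frac1{N_j}.$$
This is of the form (5). $\square$

In particular, take ISSARS on a regular problem, with normal noise of constant positive variance and nondecreasing $N_k$. It converges almost surely if and only if
$$\frac{N_k\log\log k}{(\log k)^2}\longrightarrow\infty.$$
For example, if such a schedule has $N_k\sim(\log k)^{3/2}$, then $\sum_ka_k(-h)<\infty$ for every $h>0$. Almost surely, only finitely many deteriorations exceeding any given size are accepted, and yet the search fails to converge.

The theorem also goes beyond the argument that the threshold eventually exceeds every comparison error, as used in [13]. For fresh normal samples, that argument needs $N_k\tau_k^2$ to be at least of order $\log k$. Part (i) needs only $N_k\tau_k/\log k\to\infty$, and needs no threshold above the critical sample size.

### 3.2. FAILURE PROBABILITY AND THE CRITICAL SCHEDULE

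Under normal noise, a single wrong decision of fixed size has probability exponentially small in $N_k$. The next result shows that the search is far more likely to be found at a poor point than this suggests.

**THEOREM 3.2.** *Consider ISSARS on a regular problem, with normal noise of constant variance $\sigma^2>0$. Suppose that $N_k\to\infty$, that $N_k\log N_k=o(k^2)$, and that $N_j/N_k\to1$ whenever $k\to\infty$ and $j/k\to1$. Then, for $0<h<y^*-y_*$,*
$$\log\mathsf P[Y_k>y_*+h]\sim-\frac h\sigma\sqrt{\frac{N_k\log N_k}2}.\tag{9}$$
*If $N_k\sim\alpha(\log k)^2/\log\log k$ with $\alpha>0$, then almost surely*
$$\limsup_kY_k=\min\{y_*+\sigma/\sqrt\alpha,\ y^*\}.$$

*Proof.* Normalise $y_*=0$ and put $Q_n=\sigma^{-1}\sqrt{N_n\log N_n/2}$.

For the upper bound, choose $l=l(n)$ with $Q_n=o(n-l)$ and $n-l=o(n)$. Then $N:=\min_{l\le j<n}N_j\sim N_n$. For small $\epsilon>0$, apply (1) to the bounds (7), with $y=s=\epsilon$ and height $h-2\epsilon$.

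Put $\beta=(h-2\epsilon)^2/(4\sigma^2)$. The Cauchy–Schwarz inequality gives $w_{h-2\epsilon}(K)\le e^{-\beta N/m}$. Summing over gaps gives $\sum_{K\subseteq[l,n),\,|K|=m}e^{-c(n-k_1)}\le c^{-m}$. Thus
$$\mathsf P[Y_n>h]\le e^{-c(n-l)}+\sum_{m\ge1}\frac{c^{-m}}{m!}e^{-\beta N/m}.$$
There is a constant $C$ with $c^{-m}/m!\le C2^{-m}m^{-(1-\epsilon)m}$ for all $m$. By (8), the right side is therefore at most $\exp\{-(1-\epsilon)(h-2\epsilon)Q_n+o(Q_n)\}$. Let $\epsilon\downarrow0$.

For the lower bound, take $h_1\in(h,y^*)$ and now put $\beta=h_1^2/(4\sigma^2)$. Let $m=\lceil\sqrt{2\beta N_n/\log N_n}\rceil=o(n)$ and $K_n=[n-m,n)$. Apply Lemma 2.4 to the bounds (6), with height $h_1$ and $\theta=1-h/h_1$. As $K_n$ has no gaps, $F_{K_n}$ implies $Y_n>h$.

Uniformly for $j\in K_n$, the normal tail estimate gives $-\log a_j(-h_1/m)\sim\beta N_n/m^2\to\infty$. Taking equal steps in $w_{h_1}(K_n)$, we obtain
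$$\log\mathsf P(F_{K_n})\ge-(1+o(1))\Big(m\log m+\frac{\beta N_n}m\Big)=-(1+o(1))h_1Q_n.\tag{10}$$
Letting $h_1\downarrow h$ proves (9).

For the critical schedule, $Q_n\sim(\sqrt\alpha/\sigma)\log n$. If $\sigma/\sqrt\alpha<h<y^*$, the probabilities in (9) are summable. Together with $Y_n\le y^*$, this gives the upper bound on the limit superior.

Now let $0<h<h_1<\min\{\sigma/\sqrt\alpha,y^*\}$. By (10), there is $\epsilon\in(0,1)$ with $\mathsf P(F_{K_n})\ge n^{-(1-\epsilon)}$ for large $n$. Since $|K_n|=O(\log n)$, the sets $K_{n_i}$ with $n_i=\lfloor i^{1+\epsilon}\rfloor$ are eventually disjoint. The corresponding events are independent, and their probabilities have infinite sum. So $Y_n>h$ infinitely often, almost surely. $\square$

### 3.3. SEQUENTIAL TESTS

Section 3.3 of [1] suggests studying sequential probability ratio tests within GPRS. Sequential acceptance tests have also been used in simulated annealing [2]. Fix arbitrary sequences $B_k>0$ and $B_k'\ge0$.

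**Sequential rule**

- *Step 2a.* Repeatedly evaluate at $X_k$ and $Z_k$. Let $G_n$ be the sum of the first $n$ differences, incumbent minus candidate.
- *Step 2b.* Stop at the first $n\ge1$ with $G_n\ge B_k$ or $G_n\le-B_k'$. Accept $Z_k$ in the first case only.

**THEOREM 3.3.** *Let the noise be normal with constant variance $\sigma^2>0$. If $\sum_ke^{-\epsilon B_k}<\infty$ for every $\epsilon>0$, the sequential rule converges almost surely on every problem. Otherwise, $\limsup Y_k>y_*$ almost surely on every regular problem.*

*Proof.* When the true improvement is $t$, each difference $\Delta$ is normal with mean $t$ and variance $2\sigma^2$. The stopping time $\nu$ is almost surely finite. Increasing $t$ raises every partial sum, so the acceptance probability $a_k(t)$ is nondecreasing and we have a boundary rule. For $t>0$,
$$a_k(t)\ge q(t):=\mathsf P_t[G_n>0\text{ for all }n\ge1]>0.$$

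Wald's likelihood ratio identity [12] gives
$$a_k(-t)=\mathsf E_t\big[e^{-tG_\nu/\sigma^2};\ \text{acceptance}\big]\le e^{-tB_k/\sigma^2}.$$
Hence $w_h(K)\le\sum_{j\in K}e^{-hB_j/\sigma^2}$, and (5) gives the first assertion.

Given acceptance and the path before the final step, the overshoot $G_\nu-B_k$ is distributed as $\Delta-u$ given $\Delta\ge u$, for some $u>0$. The normal tail is log-concave, so the overshoot is stochastically at most $\Delta$ given $\Delta\ge0$. Therefore
$$a_k(-t)\ge q(t)\,\mathsf E_t\big[e^{-t\Delta/\sigma^2}\mid\Delta\ge0\big]\,e^{-tB_k/\sigma^2}.$$
If $\sum e^{-\epsilon B_k}=\infty$, the singletons alone make $L(\epsilon\sigma^2)$ infinite. Theorem 2.1(ii) completes the proof. $\square$

The rejection barrier plays no part in this criterion. With $B_k'=0$ we have $a_k(t)\le\Phi(t/(\sigma\sqrt2))<1$, so the rule lacks improving bias, although it converges almost surely when $B_k/\log k\to\infty$. The expected work spent on a candidate that is worse by a fixed amount is then bounded in $k$, since a random walk with negative drift becomes nonpositive in finite mean time.

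## 4. Conclusion

For search with independent, identically distributed candidates, (C0) and (C1) characterise the acceptance bounds that guarantee convergence in probability. Conditions (C0) and (C2) do the same for almost sure convergence. A particular rule may perform better than its bounds, but the boundary rule converges either on every problem or on no regular problem. For ISSARS with normal noise of constant variance, the obstacle is a succession of small wrong decisions. This produces the critical sample size $(\log k)^2/\log\log k$ and, under the hypotheses of Theorem 3.2, a failure exponent that does not depend on the dimension or the shape of the objective.
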